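# Ranking Functions for Beam Search Need Not Transfer to $k$-Best-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Fern and Yoon (2009) showed that a linear ranking function for sufficiently wide breadth-first beam search can be learned under a *beam margin* $(b',\delta_1,\delta_2)$. This means that at each depth the target node leads all but $b'$ other nodes by $\delta_1$ and trails none by more than $\delta_2$. We determine when this condition guarantees that a good ranking function even exists for $k$-best-first search, which expands $k$ nodes per round and never prunes. We consider trees with one target path. The features may be redesigned freely, provided that they are computed from the unlabeled search space.

If $k>b'$ or $\delta_2=0$, a linear function with one extra dimension suffices. For $k\le b'$ and any positive ratio $\delta_2/\delta_1$, we construct a distribution over tasks and exponentially large trees whose depth, dimension and inverse margin are polynomial in $n$. On this distribution, every ranking function of at most $2^n$ feature bits per node needs more than $2^n$ expansions, except with probability $2^{-n}$. In particular, there are tasks that a perceptron learns with a beam of width two, but for which greedy best-first search needs exponentially long features or exponential time.

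**Keywords:** beam search, best-first search, speedup learning, lower bounds

## 1. Introduction

Heuristic search procedures differ in how they use a ranking of nodes. Breadth-first beam search compares nodes of equal depth and discards the losers. Best-first search keeps every generated node, so its ranking must also be meaningful across depths. When the ranking is learned from a fixed set of features, this difference may determine whether a useful ranking can be represented at all.

We ask whether features that are adequate for beam search can always be turned into features that are adequate for best-first search. We allow the new features to be much longer than the old ones, and the new ranking function to be nonlinear. A negative answer under these rules is independent of the choice of loss function or training algorithm.

Our starting point is the analysis by Xu et al. (2009) of the LaSO framework of Daumé III and Marcu (2005). Their breadth-first learner converges under a margin condition that is imposed separately at each depth and tolerates a few exceptions. Their best-first learner requires a margin across the whole search space. They suggested that effective features may therefore be easier to design for the breadth-first paradigm. They also found experimentally that their learned functions often guide unpruned best-first search well, and they proposed learning for best-first and $k$-best-first search as future work.

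Later work has studied both learning and search behavior. Chrestien et al. (2023) characterize the rankings under which best-first search expands only an optimal path. They derive training losses, and explicitly assume that the hypothesis class contains a good ranking. Meister et al. (2020) run beam search in best-first order, but retain its pruning at each depth. The $k$-best-first procedure is due to Felner et al. (2003). Kuroiwa and Fukunaga (2020) and Shimoda and Fukunaga (2025) show that parallel and sequential best-first searches can behave very differently when they use the same heuristic. Likewise, the lower bounds of Helmert and Röger (2008) concern A* with specified heuristics. We know of no earlier separation between these search procedures that survives a free choice of new features and a new heuristic.

This paper makes two contributions. First, we show that a beam margin transfers to $k$-best-first search if $k$ exceeds the number $b'$ of exceptions per depth, or if no exception ever scores above the target. Second, we prove that in all other cases the transfer can have exponential cost. The lower bound uses no complexity assumption. It applies to features of bounded bit length that may inspect the entire search space, but not the task or the target path. It also gives an exponential separation between $k$-best-first and $(k+1)$-best-first search for every $k$.

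Section 2 defines the model. Section 3 gives the two transfer results, and Section 4 proves the lower bound. Section 5 discusses what remains open. An information-theoretic lemma is proved in Appendix A.

## 2. Problem Setup

We define the two search procedures, recall the margin conditions, and then specify what it means to redesign the features.

### 2.1 Search Procedures

A *search space* $S$ is a finite tree with root $I$ and a feature vector $f(v)\in\mathbb R^m$ at each node. The edges leaving a node have distinct labels, and the *name* of a node is the sequence of labels leading to it. An *instance* is a search space together with a target path $I=y_0,y_1,\dots,y_d$. The node $y_d$ is the goal, and $d$ may vary between instances. Throughout, $R>0$ bounds $\|f(v)-f(v')\|$ for all nodes $v,v'$.

A ranking function assigns a real score to each node. The *key* of a node is the pair consisting of its score and its name. Keys are compared lexicographically, so ties are broken by name. Larger keys are preferred.

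*Breadth-first beam search* of width $b$ starts with $B_0=\{I\}$. It lets $C_{j+1}$ be the set of children of $B_j$, and lets $B_{j+1}$ contain the $b$ best nodes of $C_{j+1}$.

*$k$-best-first search* maintains an open list, initially $\{I\}$. In each round it selects the $k$ best open nodes and expands them, replacing each by its children. It succeeds when the goal is generated. The case $k=1$ is greedy best-first search. Both procedures take all available nodes when there are too few.

### 2.2 Margins

The following definition is due to Xu et al. (2009). We state it for a single target path.

**Definition 1 (Beam Margin)** *Let $\delta_1>0$ and $\delta_2\ge0$. A vector $w$ has beam margin $(b',\delta_1,\delta_2)$ on a set of instances if the following holds at each depth $j\le d$ of each instance. The difference $w\cdot f(y_j)-w\cdot f(v)$ is at least $-\delta_2$ for every non-target node $v$ of depth $j$, and is at least $\delta_1$ for all but at most $b'$ of them.*

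We call the exceptional nodes *rivals*. The case $b'=0$ is a positive *level margin*. A positive *global margin* means that each target node scores strictly above every non-target node of its search space, regardless of depth.

Theorem 16 of Xu et al. (2009) states the following. Suppose a unit vector has beam margin $(b',\delta_1,\delta_2)$ on a training set, and let $b>b^*=(1+\delta_2/\delta_1)b'$. Then their perceptron algorithm LaSO-BR makes at most

$$
(R/\delta_1)^2(1-b^*/b)^{-2} \tag{1}
$$

updates. It returns a weight vector whose width-$b$ beam retains the target path of every training instance.

### 2.3 Feature Maps

A *task* $u$ specifies a distribution $\mathcal D_u$ over instances. Features are designed for a family of tasks, and a ranking function is then learned for the task at hand.

**Definition 2 (Feature Map)** *A feature map of length $L$ is any function $\phi$ that assigns a string $\phi(S,v)\in\{0,1\}^L$ to each search space $S$ and node $v$. A ranking function over $\phi$ for task $u$ has the form $H_u(\phi(S,v))$, where $H_u:\{0,1\}^L\to\mathbb R$ is arbitrary.*

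Neither function needs to be efficiently computable. The map $\phi$ may inspect all of $S$. Subject to its length, it can record the original features of every ancestor, path costs, and the results of lookahead. Thus the model includes the priorities of A* and weighted A*. The function $H_u$ may reflect complete knowledge of the task. The map $\phi$ is not given the task or the target path, since otherwise one bit could mark the solution.

## 3. Upper Bounds

We first observe that $k$-best-first search can follow a beam of width $k$ if it prefers deeper nodes.

**Theorem 3** *Suppose $\|w\|\le1$ and the width-$k$ beam guided by $w$ retains the target path. Then $k$-best-first search with score $w\cdot f(v)+(R+1)\,\mathrm{depth}(v)$ succeeds in $d$ rounds. In particular, this holds if $w$ has a beam margin with $b'<k$.*

**Proof** Deeper nodes always outrank shallower ones, and the order within a depth is unchanged. We claim that after round $j\le d$ no open node is deeper than $j$, and the open nodes of depth $j$ are exactly $C_j$, where $C_0=\{I\}$. If this holds for $j$, the next round selects $B_j$ and possibly some shallower nodes. The nodes it generates at depth $j+1$ are exactly $C_{j+1}$. This proves the claim, and $y_d\in C_d$. Finally, if $b'<k$, each target is among the $k$ best nodes of its depth, so the beam retains it. ■

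When no rival scores above the target, a single expansion per round suffices. The proof uses discounted path costs, as in optimistic planning (Hren and Munos, 2008).

**Theorem 4** *Suppose a unit vector $w$ has beam margin $(b',\delta_1,0)$, and let $0<\theta\le\min\{1/4,\delta_1/(8R)\}$. For a node $v$ with path $I,v_1,\dots,v_j=v$, define*

$$
\tilde f(v)=\sum_{i=1}^j\theta^i\,\bigl(f(v_i)-f(I),\,1\bigr)\in\mathbb R^{m+1}.
$$

*For every $k$, $k$-best-first search with score $(w,-2R)\cdot\tilde f(v)$ succeeds within $(b'+1)d$ rounds. If $b'=0$, this score has a positive global margin.*

**Proof** The score equals $-C(v)$, where

$$
C(v)=\sum_{i=1}^j\theta^ic(v_i),\qquad c(v)=2R-w\cdot(f(v)-f(I))\in[R,3R].
$$

Since $\delta_2=0$, a node $v$ of depth $j\le d$ has $C(v)\ge C(y_j)$. If it is neither a target nor a rival, then

$$
C(v)\ge C(y_j)+\theta^j\delta_1>C(y_j)+\frac{3R\theta^{j+1}}{1-\theta}\ge C(y_d).
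$$

Every node deeper than $d$ also costs more than $C(y_d)$. All targets cost at most $C(y_d)$, which proves the claim for $b'=0$.

Until the goal is generated, some $y_i$ with $i<d$ is open. The best open node therefore costs less than $C(y_d)$, so it is a target or a rival of depth less than $d$. There are at most $(b'+1)d$ such nodes, and every round expands one. ■

Neither feature map depends on $w$. If $\theta$ is the largest admissible power of $1/2$, both have length polynomial in the original feature length, the depth of the tree and $\log(2+R/\delta_1)$. So a level margin can always be converted into a global margin, although the new margin may be exponentially small. We next show that one rival per depth can prevent any such conversion.

## 4. Lower Bound

The following theorem covers the remaining cases.

**Theorem 5** *Let $n,k\ge1$ be integers and let $0<\lambda\le1$. There is a finite set $U$ of tasks, with finitely supported distributions $\mathcal D_u$ on instances of branching factor at most $k+1$, such that the following hold.*

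*(a) For each $u$, some unit vector has beam margin $(k,\delta_1,\lambda\delta_1)$ on the support of $\mathcal D_u$. The dimension $m$, the bit length of $f$, the depth of the trees and $R/\delta_1$ are bounded by a fixed polynomial in $n$, $k$ and $1/\lambda$.*

*(b) Fix any feature map of length at most $2^n$ and any ranking functions $(H_u)_{u\in U}$ over it. For a uniformly random $u$ and an instance drawn from $\mathcal D_u$, the probability that $k$-best-first search succeeds within $2^n$ expansions is at most $2^{-n}$.*

We first describe the idea informally. A *maze* is a sequence of binary choices. At each choice the two rewards differ by one, but their common offset is random. A beam finds the best path by comparing the two rewards. The rewards on a single path, however, say almost nothing about whether it is the best path. Consequently, if the best path outranks a node outside the maze, then typically so do exponentially many wrong paths.

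When several branches contain mazes, the ranking must therefore choose among the branches. We use a cycle of branch types, each of which must be preferred to the next. Most steps in the cycle overturn only a tiny difference in score, as in the intransitive preferences of Tversky (1969). No ranking of the types respects the whole cycle.

Finally, we store the types and rewards in large tables, at addresses specified by the task. This prevents the features of one path from revealing what another path will find.

### 4.1 Search Space Definition

Set

$$
\begin{gathered}
g=\lceil1/\lambda\rceil+1,\qquad K_0=2(k+1)r,\qquad q=g(rK_0+2)+1,\qquad K=qK_0,\\
\rho=\frac1{2(k+1)(q+1)},\qquad T=\frac{2(n+1)}\rho,
\end{gathered}
$$

where $r$ is the least positive integer for which

$$
2^{n-r}\le\rho/2. \tag{2}
$$

Since $1/\rho=O(gk^2r^2)$, we have $r=O(n+\log(gk))$. An even address length $\ell$ will be chosen at the end of the proof. Put $D=r(\ell+1)+\ell$.

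A *table* is a function on $\{\pm1\}^\ell$. For each block number $j\in\{1,\dots,T\}$ and branch number $p\in\{0,\dots,k\}$ there are:

- a *type table*, with entries in $\{0,\dots,q\}$;
- a *reward table* for each stage $i\in\{1,\dots,r\}$ and each direction in $\{0,1\}$, with entries in $\{0,\dots,K\}$;
- a *gate table*, with entries in $\{0,1\}$.

A *probe* of a table is a complete binary tree of depth $\ell$ with edge labels $\pm1$. Each leaf spells an address and *reads* the entry at that address.

A *maze* below a node consists of $r$ stages and a gate. In stage $i$ the current node has two children, one for each direction. Each child is the root of a probe of the corresponding reward table, and every leaf of these probes starts the next stage. The leaves of stage $r$ are *exits*. Each exit is the root of a probe of the gate table. A maze thus occupies the $D$ levels strictly below its starting node.

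*Block $j$* below a node $x$ begins with children $x_0,\dots,x_k$. The branch at $x_p$ uses the tables indexed by $(j,p)$, and $x_p$ is the root of a probe of its type table.

- Below a leaf that reads type $0$ there is a maze.
- Below a leaf that reads type $\tau\ge1$ there is a path of $D$ nodes, called a *corridor*, followed by a maze.

If $j<T$, each gate leaf that reads $1$ has a copy of block $j+1$ below it. Other gate leaves have no children. All copies of a block use the same tables. The search space starts with block $1$ below $I$.

Let $\sigma(v)$ be the sum of the rewards read on the path from $I$ to $v$, including at $v$. The *height* of $v$ is $h(v)=g\sigma(v)+o(v)$, where the offset $o(v)$ is as follows.

| Location of $v$ | $o(v)$ |
|---|---|
| $I$, or a type probe | $0$ |
| maze of type $0$ | $g$ |
| corridor of type $\tau\ge1$ | $\tau-1$ |
| maze of type $\tau\ge1$ | $-\tau g(rK+1)$ |

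All heights have absolute value at most $h_{\max}=gTrK+qg(rK+1)$.

Let $m=1+T(k+1)(2r+2)\ell$. A path probes each table at most once, so we can record its probe labels in a vector $\chi(v)\in\{0,\pm1\}^{m-1}$. This vector has $\ell$ coordinates per table, and unused coordinates are zero. With $G=h_{\max}+g$, define

$$
f(v)=\bigl(h(v)-G\|\chi(v)\|_1,\;G\chi(v)\bigr).
$$

The search space is determined by the tables alone.

### 4.2 Tasks and Target Paths

Let $U=\{\pm1\}^{m-1}$, so that a task specifies one address in each table. To draw from $\mathcal D_u$, set the addressed entries independently for each block as follows.

1. Choose a branch $p^*\in\{0,\dots,k\}$ and a type $\tau\in\{0,\dots,q\}$ independently and uniformly.
2. Give branch $p^*$ type $\tau$ and gate $1$. Give the other branches, called *decoys*, type $(\tau+1)\bmod(q+1)$ and gate $0$.
3. Put $K_1=\dots=K_q=K$. For each stage of each branch, independently choose a uniform *winning direction* and a uniform $z\in\{1,\dots,K_{\tau'}\}$, where $\tau'$ is the type of the branch. The winning direction receives reward $z$ and the other receives $z-1$.

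All remaining table entries are independent and uniform. The target path takes branch $p^*$ in each block, takes every winning direction, and spells the address given by $u$ in every probe. It ends at a gate leaf of block $T$.

Call a node *faithful* if all probe labels on its path agree with $u$. The vector $w_u=(1,u)$ satisfies

$$
w_u\cdot f(v)=h(v)-2G\cdot\#\{\text{probe labels on the path to }v\text{ that disagree with }u\}. \tag{3}
$$

**Lemma 6** *The vector $w_u$ has beam margin $(k,g-1,1)$ on the support of $\mathcal D_u$.*

**Proof** Fix a target node $y$ and consider nodes $v$ of the same depth. By (3), an unfaithful node trails $y$ by more than $g$, and a faithful node has score $h(v)$.

Call a faithful node *clean* if its path took the winning direction in every stage that it completed. Given a faithful $v$, change each completed losing direction to the winning one, following $u$ in the new probes. This yields a clean node $v'$ with the same depth and offset. If $v$ is not clean, then $h(v)\le h(v')-g$.

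It therefore suffices to prove two facts. Every clean node has height at most $h(y)+1$, and at most $k$ clean non-target nodes have height greater than $h(y)-g$.

A clean $v\ne y$ can leave the target path in two ways. It may take the other direction in a stage that neither $v$ nor $y$ has completed. There is at most one such node, and it has height $h(y)$. Otherwise it enters a decoy branch at the root $x$ of some block. It then remains in that block, because the decoy's gate is $0$. If $\tau$ is the target's type in that block, the possibilities are as follows.

| $\tau$ | Location of $y$ | Location of $v$ | $h(y)-g\sigma(x)$ | $h(v)-g\sigma(x)$ |
|---|---|---|---|---|
| any | type probe | type probe | $0$ | $0$ |
| $0$ | maze | corridor | $\ge g$ | $0$ |
| $0$ | first $D$ levels of the next block | maze | $\ge0$ | $\le-g$ |
| $1,\dots,q-1$ | corridor | corridor | $\tau-1$ | $\tau$ |
| $1,\dots,q-1$ | maze | maze | $\ge-\tau g(rK+1)$ | $\le-\tau g(rK+1)-g$ |
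| $q$ | corridor | maze | $q-1$ | $\le g+grK_0=q-1-g$ |

The third row uses the fact that offsets are nonnegative in the first $D$ levels of a block.

Except in the first and fourth rows, $v$ trails $y$ by at least $g$. Each of those two rows contributes $k$ nodes, of height at most $h(y)+1$. These two cases and the unfinished-stage case are mutually exclusive, since they place $y$ in a type probe, a corridor and a maze, respectively. Both facts follow. ■

### 4.3 Traps

Fix a feature map $\phi$ of length at most $2^n$ and functions $(H_u)$. From now on, keys refer to this ranking.

Consider the copy of a block that the target path traverses. For each branch $p$ and direction sequence $s\in\{0,1\}^r$, it has one faithful exit. Let $\beta(p,s)$ be the smallest key on the path from $x_p$ to that exit, including both ends. This is the analogue of the high-water mark used to analyze greedy search by Wilt and Ruml (2014) and Heusner et al. (2017). Let $s^*$ be the target's direction sequence.

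**Definition 7 (Trap)** *The block is a trap if every decoy $p$ has more than $2^n$ sequences $s$ with $\beta(p,s)>\beta(p^*,s^*)$.*

**Lemma 8** *If some block is a trap, then $k$-best-first search does not succeed within $2^n$ expansions.*

**Proof** Let $y$ be the target node whose key is $\beta(p^*,s^*)$. It must be expanded before the goal is generated. Suppose this happens within $2^n$ expansions, and consider the start of the round that selects $y$.

At this moment the root of the block has been expanded. Each decoy $p$ still has an unexpanded exit with $\beta(p,s)>\beta(p^*,s^*)$. The first unexpanded node on the path from $x_p$ to that exit is open and outranks $y$. There are thus $k$ open nodes above $y$, so $y$ is not selected, a contradiction. ■

### 4.4 The Probability of a Trap

Choose $u$ uniformly and draw an instance from $\mathcal D_u$. Fix $j$, and condition on all addresses, tables and random choices belonging to blocks other than $j$. This fixes the node at which the target path enters block $j$.

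Let $F$ denote the tables of block $j$. Let $\alpha=(\alpha_0,\dots,\alpha_k)$ be their addresses and $a=(a_0,\dots,a_k)$ their addressed entries, grouped by branch. The number of possible values of $a$ is

$$
A=\bigl(2(q+1)(K+1)^{2r}\bigr)^{k+1}.
$$

Let $Q$ be the distribution under which $F$ and $\alpha$ are independent and uniform. The actual distribution is obtained by drawing $a$ as in Section 4.2 and then drawing $(F,\alpha)$ from $Q(\cdot\mid a)$.

Let $Z_{p,s}$ list the names and $\phi$-values on the faithful path from $x_p$ to exit $s$. This path probes $r+1$ tables, and we write $a_{p|s}$ for the entries it reads. The list $Z_{p,s}$ may depend on all of $F$, but it depends on $\alpha$ only through the addresses of those $r+1$ tables.

Let $Y$ collect all the corresponding lists for the target's copies of blocks $1,\dots,j-1$. Under our conditioning, $Y$ is a function of $F$. Choose $E$ so that $Y$ and each tuple

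$$
X_p=\bigl(\alpha_p,\,a_p,\,(Z_{p,s})_{s\in\{0,1\}^r}\bigr)
$$

take at most $2^E$ values. The tree has depth at most $T(\ell+1+2D)$. Hence we can take $E=2^{n+r}\operatorname{poly}(n,k,g,\ell)$, independently of $\phi$, $j$ and the conditioning.

The next lemma says that, given some shared randomness, the features of each path behave as though they depended only on the entries that path reads. It is proved in Appendix A.

**Lemma 9** *There are a random variable $\Omega$, generated from $F$ and independent randomness, and distributions $\kappa_{p,s}(\cdot\mid\Omega,\alpha_p,a_{p|s})$ on the possible values of $Z_{p,s}$, with the following properties. The variable $\Omega$ determines $Y$. For every $a$ and every $s_0,\dots,s_k$, the law of $(\Omega,\alpha,Z_{0,s_0},\dots,Z_{k,s_k})$ under $Q(\cdot\mid a)$ is within total variation distance*

$$
\varepsilon=A(k+2)\sqrt{2(k+1)E}\;2^{-\ell/4}
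$$

*of this ideal law: draw $\Omega$ from its law under $Q$, draw $\alpha$ uniformly and independently, and then draw each $Z_{p,s_p}$ independently from $\kappa_{p,s_p}(\cdot\mid\Omega,\alpha_p,a_{p|s_p})$.*

Under the ideal law, the cycle of types forces errors.

**Lemma 10** *Let $\pi_j$ be the probability that none of the first $j$ blocks is a trap, with $\pi_0=1$. Then $\pi_j\le(1-\rho/2)\pi_{j-1}+2\varepsilon$.*

**Proof** We work under the conditioning above and average over it at the end. Let $\mathcal E$ be the event that no earlier block is a trap. It is determined by $(Y,\alpha)$, and hence by $(\Omega,\alpha)$.

Set $s_{p^*}=s^*$, and choose an independent uniform $s_p$ for each decoy. Let $W$ be the event that

$$
\beta(p^*,s^*)<\beta(p,s_p)\quad\text{for every decoy }p.
$$

Each $\beta(p,s_p)$ is determined by $\alpha$ and $Z_{p,s_p}$. Define an *ideal experiment* that draws $(p^*,\tau,a,s_0,\dots,s_k)$ as in the actual experiment and then uses the ideal law of Lemma 9. The probabilities of $\mathcal E$ and of $\mathcal E\cap W$ each change by at most $\varepsilon$.

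In the ideal experiment, fix $(\Omega,\alpha)$, which is independent of the initial draws. Call $(s_p,a_{p|s_p})$ the *view* of branch $p$. Given $(p^*,\tau)$ the views are independent, and each branch generates its value of $\beta$ independently from its own view.

A decoy of type $\tau'$ has a view whose law we denote by $\nu_{\tau'}$. Its directions are uniform. Its rewards are independent of them and of each other, and each is a uniform element of $\{1,\dots,K_{\tau'}\}$ minus a fair bit. A target branch of type $\tau'$ has the same law of views, except that the bits are not subtracted. The two laws of a single reward have total variation distance $1/(2K_{\tau'})$. So the two laws of the view have distance at most $r/(2K_{\tau'})$.

Now, independently for every pair $(p,\tau')$, draw a view from $\nu_{\tau'}$ and let $\beta_{p,\tau'}$ be the key that branch $p$ generates from it. Keys from different branches are distinct, because their names differ. By taking a pair with the smallest key, we see that at least one of the events

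$$
W_{p,\tau'}=\bigl\{\beta_{p,\tau'}<\beta_{p',(\tau'+1)\bmod(q+1)}\text{ for all }p'\ne p\bigr\}
$$

always occurs. Their probabilities therefore sum to at least one.

The ideal probability of $W$ given $(p^*,\tau)=(p,\tau')$ is at least $\Pr[W_{p,\tau'}]-r/(2K_{\tau'})$, since only the law of the target's view differs. Summed over all pairs, these conditional probabilities are at least

$$
1-(k+1)\left(\frac r{2K_0}+\frac{qr}{2K}\right)=\frac12 .
$$

The pair $(p^*,\tau)$ is uniform, so $W$ has ideal probability at least $\rho$ for every $(\Omega,\alpha)$. In the actual experiment it follows that

$$
\Pr[\mathcal E\cap W]\ge\rho\Pr[\mathcal E]-2\varepsilon .
$$

Finally, fix a task and an instance for which block $j$ is not a trap. Some decoy then has at most $2^n$ sequences that are compatible with $W$. By (2), $W$ has probability at most $\rho/2$ over the choice of the decoy sequences. Hence

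$$
\Pr[\mathcal E\text{ and block }j\text{ is a trap}]\ge(\rho/2)\Pr[\mathcal E]-2\varepsilon,
$$

which gives the recurrence. ■

We can now choose the address length and finish the argument.

**Proof of Theorem 5** The quantities $T$, $r$ and $\log A$ are polynomial in $n,k,g$ and do not depend on $\ell$. Also $E=2^{n+r}\operatorname{poly}(n,k,g,\ell)$. So an even $\ell$, polynomial in $n,k,g$, makes $\varepsilon\le2^{-n-2}/T$. Lemma 10 then gives

$$
\pi_T\le e^{-\rho T/2}+2T\varepsilon\le e^{-(n+1)}+2^{-n-1}\le2^{-n}.
$$

Together with Lemma 8, this proves (b).

For (a), normalize $w_u$, whose norm is $\sqrt m$. Since $\lambda(g-1)\ge1$, Lemma 6 gives beam margin $(k,\delta_1,\lambda\delta_1)$ with $\delta_1=(g-1)/\sqrt m$. The feature vectors have integer entries and norm at most $h_{\max}+2Gm$. All the stated quantities are therefore polynomially bounded. ■

### 4.5 Consequences

The hard tasks are easy for the breadth-first learner, and become easy for best-first search with one more expansion per round.

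**Corollary 11** *Take $\lambda=1/(2k)$ in Theorem 5. On any training set from the support of one $\mathcal D_u$, LaSO-BR with width $k+1$ converges after $\operatorname{poly}(n,k)$ updates. Moreover, $(k+1)$-best-first search with a linear function of $m+1$ features solves every instance of the task in $\operatorname{poly}(n,k)$ expansions.*

**Proof** Here $b^*=k+1/2$, so (1) equals $(2k+2)^2(R/\delta_1)^2$. The second claim follows from Theorem 3. ■

Xu et al. (2009) noted that a best-first analogue of their beam margin would have to count exceptions over the whole search space. The next result shows that this count can be exponential after any redesign of the features, even with one rival per depth.

**Corollary 12** *Take $k=1$ in Theorem 5, and fix any feature map of length at most $2^n$ and any ranking functions over it. With probability at least $1-2^{-n}$, more than $2^n-d$ non-target nodes outrank the lowest-ranked target node.*

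**Proof** Until greedy best-first search succeeds, its open list contains a target node. Every expanded node is therefore one of $y_0,\dots,y_{d-1}$ or a non-target that outranks a target. If there are at most $2^n-d$ such non-targets, the search succeeds within $2^n$ expansions. Now apply Theorem 5(b). ■

A beam margin remains valid when $b'$ or $\delta_2$ is increased. Our theorems therefore give the complete classification in Figure 1.

| Case | Features | Cost of $k$-best-first search | Theorem |
|---|---|---|---|
| $k>b'$ | $m+1$ dimensions, linear ranking | at most $d$ rounds | 3 |
| $\delta_2=0$ | $m+1$ dimensions, linear ranking | at most $(b'+1)d$ rounds | 4 |
| $k\le b'$ and $\delta_2>0$ | up to $2^n$ bits, any ranking | can exceed $2^n$ expansions | 5 |

*Figure 1: What a beam margin guarantees on trees with one target path. In the last row, the depth, dimension and $R/\delta_1$ are polynomial in $n$, $k$ and $\delta_1/\delta_2$.*

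## 5. Summary and Future Work

We determined when a beam margin guarantees a compact and efficient ranking function for $k$-best-first search on trees with one target path. The guarantee holds exactly when $k>b'$ or $\delta_2=0$. In the other cases, the convergence theorem of Xu et al. (2009) has no general counterpart with task-independent features, because the ranking function to be learned may not exist.

Three questions remain. First, our trees are specified by exponentially large tables. A function $H_u$ that received a short description of the whole tree could simulate the beam internally. A separation for compactly described planning problems would therefore have to restrict the ranking function, for example to be linear. Second, the lower bound concerns fixed node scores and an unpruned open list. It does not cover best-first beam search of finite width, or methods that revise scores during search. Third, we do not know whether the conversion in Theorem 4 can preserve a polynomial inverse margin.

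## Appendix A. Proof of Lemma 9

All probabilities in this appendix refer to $Q$. We write $\operatorname{Ent}$ for entropy and $\mathrm I$ for mutual information, both in bits. By Pinsker's inequality, total variation distance is at most the square root of relative entropy. The proof combines two known techniques. One is the entropy bound for random access codes (Ambainis et al., 2002). The other removes correlations by conditioning (Raghavendra and Tan, 2012; Brandão and Harrow, 2013).

**Step 1: A short message says little about random entries.** Let $J$ be a set of tables, with addresses $\alpha_J$ and addressed entries $a_J$. If $\alpha_J$ is independent of $(F,M)$, then

$$
\mathrm I(M;a_J\mid\alpha_J)\le\operatorname{Ent}(M)/2^\ell. \tag{4}
$$

To see this, fix $\alpha_J$. For $z\in\{\pm1\}^\ell$, let $z\circ\alpha_J$ multiply each address coordinatewise by $z$. The $2^\ell$ tuples $F_J(z\circ\alpha_J)$ consist of disjoint entries, so they are independent. Hence

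$$
\sum_z\mathrm I\bigl(M;F_J(z\circ\alpha_J)\bigr)\le\mathrm I(M;F)\le\operatorname{Ent}(M).
$$

Averaging over the uniform $\alpha_J$ proves (4).

**Step 2: Making the branches nearly independent.** Put $N=2^{\ell/2}$ and $X=(X_0,\dots,X_k)$. Let $X^{(1)},\dots,X^{(N)}$ be copies of $X$ computed from the same $F$ with fresh independent addresses. Define $\Omega_t=(Y,X^{(1)},\dots,X^{(t)})$.

Given $F$, all components of $X$ and of its copies are independent, and $Y$ is constant. Therefore

$$
\mathrm I(X_p;X_{<p}\mid\Omega_t)=\mathrm I(X_p;X^{(t+1)}_{<p}\mid\Omega_t)\le\mathrm I(X_p;X^{(t+1)}\mid\Omega_t).
$$

By the chain rule, the right side sums to at most $\operatorname{Ent}(X_p)\le E$ over $0\le t<N$. So some $t<N$ satisfies

$$
\sum_{p=1}^k\mathrm I(X_p;X_{<p}\mid\Omega_t)\le kE/N .
$$

Set $\Omega=\Omega_t$. The sum is the relative entropy of the law of $(\Omega,X)$ with respect to the law that first draws $\Omega$ and then draws the $X_p$ independently from their conditional marginals. These two laws are therefore within distance $\sqrt{kE/N}$. Moreover, $\Omega$ is independent of $\alpha$, and

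$$
\operatorname{Ent}(\Omega)+E\le2E+(N-1)(k+1)E\le N(k+1)E. \tag{5}
$$

**Step 3: Removing the unread entries.** Fix $p$ and $s$, and write $Z=Z_{p,s}$. Let $J$ be the set of tables probed by this path, and $\bar J$ the other tables of branch $p$. Define $\kappa_{p,s}$ as the conditional law of $Z$ given $(\Omega,\alpha_p,a_J)$. On conditioning events of probability zero, choose any law on the possible values of $Z$.

Compare the law of $(\Omega,\alpha_p,a_p,Z)$ with the law in which $\Omega$, $\alpha_p$ and $a_p$ are independent, with their original marginals, and $Z$ is drawn from $\kappa_{p,s}$. Since $a_p$ is uniform given $\alpha_p$, the chain rule shows that the relative entropy is

$$
\mathrm I(\Omega;a_J\mid\alpha_p)+\mathrm I(\Omega,a_J,Z;\,a_{\bar J}\mid\alpha_p).
$$

For the first term, apply (4) to $J$ with $M=(\Omega,\alpha_{\bar J})$. For the second, apply it to $\bar J$ with $M=(\Omega,\alpha_J,a_J,Z)$. The second application is valid because $a_J$ and $Z$ are functions of $(F,\alpha_J)$. By (5), each message has entropy at most $N(k+1)E$. The relative entropy is thus at most $2(k+1)E/N$, and the distance is at most $\sqrt{2(k+1)E/N}$.

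**Step 4: Combining the bounds.** Fix $s_0,\dots,s_k$. Start from the conditionally independent law of Step 2, and keep only $(\alpha_p,a_p,Z_{p,s_p})$ from each $X_p$. Replace the $k+1$ factors one at a time using Step 3. The marginal of $\Omega$ never changes, so each replacement costs at most the distance in Step 3. The resulting law differs from the true law by at most

$$
\sqrt{kE/N}+(k+1)\sqrt{2(k+1)E/N}\le\varepsilon/A .
$$

Under both laws, every value of $a$ has probability exactly $1/A$. Conditioning on any such value therefore increases the distance by a factor of at most $A$. The second conditional law is the ideal law in the statement. ■
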